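# Nearly Optimal One-Pass Compression of High-Dimensional Support Vector Machines with Sparse Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much memory is needed to train a high-dimensional support vector machine in one pass when its optimal solution is sparse. Suppose that the feature vectors lie in the unit ball of $\mathbb R^m$, the regularization parameter is $\lambda$, and the optimum has at most $s$ non-zero entries. Let $\lambda$ and $\varepsilon$ be below an absolute constant, $m\ge 1/(\lambda\varepsilon)$, and $4\le s\le m$. We show that

$$\frac1{\lambda\varepsilon}\cdot\min\Big\{m,\ \frac s\varepsilon,\ s+\frac1{\lambda\varepsilon^2}\Big\}$$

bits are necessary and, up to polylogarithmic factors, sufficient for minimizing the objective within $\varepsilon$ on a worst-case stream. The lower bound holds for all randomized algorithms and loses no logarithm. The middle term is attained by projecting many sampled points to few dimensions and few points to many dimensions. Its reconstruction takes time exponential in $s$, while the other two terms are attained in polynomial time. The same methods show that minimizing the hinge loss over an $L_1$-ball of radius $B\ge16$ takes $\tilde\Theta((B/\varepsilon)^3)$ bits, for small $\varepsilon$ and $m\ge(B/\varepsilon)^2$.

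## 1 Introduction

**Set up.** We are given feature vectors $\Phi_1,\dots,\Phi_n\in\mathbb R^m$ of Euclidean norm at most one, with labels $y_i\in\{-1,1\}$. We call $x_i=y_i\Phi_i$ the $i$-th *row*. With the hinge loss $h(t)=\max\{0,1-t\}$, the support vector machine minimizes

$$F(w)=L(w)+\lambda\|w\|_2^2,\qquad L(w)=\frac1n\sum_{i=1}^n h(\langle x_i,w\rangle).$$

Let $w^*$ be the minimizer. A vector $w$ is *$\varepsilon$-optimal* if $F(w)\le F(w^*)+\varepsilon$, and *$s$-sparse* if it has at most $s$ non-zero entries. By strong convexity,

$$\lambda\|w-w^*\|_2^2\le F(w)-F(w^*).\tag{1}$$

A *one-pass algorithm* knows $m,s,\lambda,\varepsilon$ and reads the rows once, in arbitrary order. It must then output an $\varepsilon$-optimal vector with probability at least $2/3$. Its *memory* is the number of bits that it keeps between rows, including random seeds. The workspace of the final reconstruction is not counted. We abbreviate

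$$N=\frac1{\lambda\varepsilon},\qquad K=\frac1{\lambda\varepsilon^2},\qquad M=\min\{mN,\ sK,\ (s+K)N\}.$$

The notation $\tilde O$ hides factors polylogarithmic in $n,m,1/\lambda,1/\varepsilon$, and in $B$ in Section 5.

**Contributions.** Giesen, Laue and Müller [8] proposed that sparsity of the solution, rather than sparsity or low rank of the data, should govern how far a support vector machine can be compressed. We determine the extent to which it does.

Let $\lambda$ and $\varepsilon$ be below an absolute constant, $m\ge N$, and $4\le s\le m$. If $w^*$ is $s$-sparse, then $\tilde O(M)$ bits suffice (Theorem 6) and $\Omega(M)$ bits are necessary (Theorem 11). The upper bound only needs some $s$-sparse vector to be $\varepsilon/2$-optimal. The lower bound holds even when $w^*$ is exactly sparse. For $m\ge K$ there are three regimes.

| sparsity | memory, up to polylogarithmic factors |
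|---|---|
| $s\le N$ | $s/(\lambda\varepsilon^2)$ |
| $N\le s\le K$ | $1/(\lambda^2\varepsilon^3)$ |
| $s\ge K$ | $s/(\lambda\varepsilon)$ |

The first regime is the one of truly sparse solutions. A sample of about $N$ rows determines an $\varepsilon$-optimal solution, and a random projection to about $K$ dimensions preserves a margin within $\varepsilon$. This suggests a memory of $NK$ bits. We save a factor of $N/s$ by letting the projection dimension vary from row to row. The reason is that $\tilde O(K)$ bits are enough to estimate the loss of a fixed predictor on the *entire data set* (Lemma 2). Up to logarithms, this is what a random projection spends on a single row.

Sparsity can also be enforced by an $L_1$-constraint of radius $B$. For this machine we obtain the bound $\tilde\Theta((B/\varepsilon)^3)$ with no assumption on the solution, for $B\ge16$, small $\varepsilon$ and $m\ge(B/\varepsilon)^2$ (Theorem 13).

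**Related work.** The scheme of [8] applies one Gaussian matrix $\Lambda\in\mathbb R^{\ell\times m}$ with $\ell=O(s\log m/\varepsilon^2)$ to all rows, solves the projected problem, and maps its solution $\bar w$ back to $\Lambda^T\bar w$. The guarantee stated for it [8, Theorem 5] does not hold. Take $n=1$, $x_1=e_1$ and $\lambda=1/2$, so that $w^*=e_1$ and $F(w^*)=1/2$. The output lies in a uniformly random $\ell$-dimensional subspace, on which $\min F$ has expectation at least $1-\ell/(2m)$. We take the question from [8] but use none of its results.

Zhang et al. [19] observed the weakness of this back-projection. They recover the solution from the dual variables, which requires access to the original data. Calderbank et al. [6] and Paul et al. [14] analyze learning in the projected space for sparse and for low-rank data, respectively.

The closest work on memory is by Andoni et al. [4]. They note that $O(mN)$ words suffice, improve this in one and two dimensions, and prove a lower bound of $\Omega(\varepsilon^{-1/2})$ for constant $\lambda$. They ask for the gap to be closed. The case $s=m$ of our result closes it, up to logarithms, for $m\ge N$. Dagan, Kur and Shamir [7] prove an $\Omega(m^2)$ bound for finding separators of small margin.

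Several other works reduce memory or communication under different guarantees. Tai et al. [17] sketch the heavy weights of classifiers with smooth losses. Acharya et al. [1] learn with communication sublinear in $m$ from independent samples. Mai et al. [13] and Alishahi et al. [2] give tight bounds on the number of sketched or sampled rows, each of which keeps all $m$ features. We know of no earlier tight memory bound in terms of the sparsity of the optimum.

Our upper bounds combine the sign sketch of Alon, Matias and Szegedy [3] with the multilevel Monte Carlo method of Heinrich [10] and Giles [9]. Bujok et al. [5] used that method for piecewise linear functions of an average. Lemma 5 follows the localization approach to fast rates [16] and the usual analysis of the Lasso. Hiding bits in Fourier coefficients on the cube is an idea of Li, Wang and Woodruff [12], also used in [4]. The new ingredient in our lower bound is a construction that superimposes many machines while keeping the optimum exactly sparse.

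## 2 Compression

All our projections are built from one operation. A *probe* of a row $x$ is a pair $(\gamma,\tau)$. Here $\gamma\in\{-1,1\}^m$ has 4-wise independent uniform entries, and $\tau$ is $\langle\gamma,x\rangle$ rounded without bias to one of its two neighboring integers. Storing $\tau$ and the seed of $\gamma$ takes $O(\log m)$ bits.

Different probes are always independent, whether or not they belong to the same row. From $\ell$ probes of $x$ we form

$$x^{(\ell)}=\frac1\ell\sum_{a=1}^{\ell}\tau_a\gamma_a .$$

**Lemma 1.** *Let $\|x\|_2\le1$ and $w\in\mathbb R^m$. Then $E[x^{(\ell)}]=x$, $E[\tau^2]\le5/4$, and*

$$E\langle x^{(1)},w\rangle^2\le4\|w\|_2^2,\qquad E\langle x^{(\ell)}-x,w\rangle^2\le\frac{4\|w\|_2^2}{\ell}.$$

*Proof.* We have $E[\tau\gamma]=E[\gamma\gamma^T]x=x$ and $E[\tau^2\mid\gamma]\le\langle\gamma,x\rangle^2+1/4$. Four-wise independence gives $E\langle\gamma,u\rangle^4\le3\|u\|_2^4$ for all $u$. By Cauchy–Schwarz, $E[\tau^2\langle\gamma,w\rangle^2]\le(3+1/4)\|w\|_2^2$. Averaging $\ell$ probes divides the variance by $\ell$. □

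Reservoir sampling [18] maintains the probes of a uniformly random row in one pass: the $i$-th row replaces the current one with probability $1/i$. We run independent reservoirs, which share a counter of $O(\log n)$ bits.

The *multilevel sketch* has a radius $R\ge1$ and an accuracy $\eta\le1$. Let $J$ be the least integer with $2^J\ge16R^2/\eta^2$. On each level $k=0,\dots,J$ we sample

$$n_k=4(J+1)\,2^{J-k}$$

rows and keep $2^k$ probes of each. In total there are $4(J+1)^22^J$ probes. A fixed projection dimension would store a rectangle of rows times coordinates, whereas this sketch stores the region under a hyperbola.

For a row $x$ on level $k$ and a vector $w$, put

$$\Delta_0=h(\langle x^{(1)},w\rangle)-1,\qquad \Delta_k=h(\langle x^{(2^k)},w\rangle)-h(\langle x^{(2^{k-1})},w\rangle)\quad(k\ge1),$$

where $x^{(2^{k-1})}$ uses the first half of the probes. The estimate of $L(w)$ is $1+\sum_k\bar\Delta_k$, where $\bar\Delta_k$ is the average of $\Delta_k$ over level $k$. Let $\hat L(w)$ be the median of the estimates from $T$ independent sketches.

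**Lemma 2.** *The $T$ sketches occupy $O\big(T(R/\eta)^2\log^2(2R/\eta)\log m+\log n\big)$ bits. For each fixed $w$ with $\|w\|_2\le R$,*

$$P\big[\,|\hat L(w)-L(w)|>\eta\,\big]\le e^{-T/8}.$$

*Proof.* The size bound follows from the number of probes. Consider one sketch. The expectations of the levels telescope to $E\,h(\langle x^{(2^J)},w\rangle)$, where $x$ is a random row. Since $h$ is 1-Lipschitz, Lemma 1 bounds the bias by $2R/2^{J/2}\le\eta/2$.

For $k\ge1$, the vector $x^{(2^k)}-x^{(2^{k-1})}$ is half the difference of two averages of $2^{k-1}$ probes. These averages are independent given $x$. Hence $E[\Delta_k^2]\le4R^2/2^k$, and by Lemma 1 this also holds for $k=0$. The variance of the estimate is therefore at most

$$\sum_{k=0}^J\frac{4R^2}{2^kn_k}=\frac{R^2}{2^J}\le\frac{\eta^2}{16}.$$

By Chebyshev's inequality the error exceeds $\eta$ with probability at most $1/4$. Hoeffding's inequality gives the bound for the median. □

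## 3 Reconstruction

In this section $\lambda,\varepsilon\le1$ and $R=1/\sqrt\lambda$. We assume that some $s$-sparse vector $w^\circ$ is $\varepsilon/2$-optimal. Replacing it by $0$ if necessary, we have $F(w^\circ)\le F(0)=1$, and thus $\|w^\circ\|_2\le R$.

The first reconstruction searches through the sparse vectors.

**Lemma 3.** *A one-pass algorithm with $\tilde O(sK)$ bits finds an $s$-sparse $\varepsilon$-optimal vector with probability at least $2/3$.*

*Proof.* Let $\eta=\varepsilon/6$. Let $\mathcal W$ be the set of $s$-sparse vectors of norm at most $R$ whose entries are multiples of $\eta/\sqrt s$. Then $|\mathcal W|\le\big(m(1+2R\sqrt s/\eta)\big)^s$.

Apply Lemma 2 with $T=\lceil8\ln(3|\mathcal W|)\rceil=\tilde O(s)$. With probability at least $2/3$, we have $|\hat L-L|\le\eta$ on all of $\mathcal W$. We output a minimizer $\hat w$ of $\hat L(w)+\lambda\|w\|_2^2$ over $\mathcal W$.

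Rounding the entries of $w^\circ$ towards zero gives $w'\in\mathcal W$ with $\|w'-w^\circ\|_2\le\eta$ and $\|w'\|_2\le\|w^\circ\|_2$. Hence

$$F(\hat w)\le F(w')+2\eta\le F(w^\circ)+3\eta\le F(w^*)+\varepsilon.\qquad□$$

For large $s$ a single level is better, and the reconstruction becomes a convex program. For a large constant $C$, sample $p=\lceil CN\rceil$ rows and keep $\ell=\lceil C(K+s\ln 2m)\rceil$ probes of each. Denote the sampled rows by $x_1,\dots,x_p$, and set

$$\bar x_i=x_i^{(\ell)},\qquad \bar L(w)=\frac1p\sum_{i=1}^p h(\langle\bar x_i,w\rangle).$$

With $r=3\sqrt{\varepsilon/\lambda}$, define

$$U=\{u:\ \|u\|_2\le r,\ \|u\|_1\le9r\sqrt s\},\qquad Z=\sup_{u\in U}\big|(\bar L-L)(w^\circ+u)-(\bar L-L)(w^\circ)\big|.$$

We use three standard inequalities for independent uniform signs $\sigma_i$, see [11].

- *Symmetrization.* For independent random vectors $X_i$ in a normed space, $E\|\sum_i(X_i-EX_i)\|\le2E\|\sum_i\sigma_iX_i\|$.
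- *Contraction.* For 1-Lipschitz functions $\varphi_i$ with $\varphi_i(0)=0$ and any bounded set of vectors $t$, $E\sup_t|\sum_i\sigma_i\varphi_i(t_i)|\le2E\sup_t|\sum_i\sigma_it_i|$.
- *Maximal inequality.* For a finite set $\mathcal A$ of vectors of Euclidean norm at most $a$, $E\max_{\alpha\in\mathcal A}\langle\alpha,\sigma\rangle\le a\sqrt{2\ln|\mathcal A|}$.

**Lemma 4.** *If $C$ is large enough, then $Z\le\varepsilon/4$ with probability at least $2/3$.*

*Proof.* By Lemma 1, $|E\bar L(w)-L(w)|\le2\|w\|_2/\sqrt\ell$. Since $\|w^\circ+u\|_2\le4R$ on $U$, replacing $L$ by $E\bar L$ changes $Z$ by at most $10R/\sqrt\ell$.

Symmetrization and contraction, with $\varphi_i(t)=h(\langle\bar x_i,w^\circ\rangle+t)-h(\langle\bar x_i,w^\circ\rangle)$, bound the expectation of the remaining supremum by

$$4E\sup_{u\in U}\Big|\Big\langle\frac1p\sum_i\sigma_i\bar x_i,u\Big\rangle\Big|\le\frac{4r}{\sqrt p}+36r\sqrt s\;E\Big\|\frac1p\sum_i\sigma_i(\bar x_i-x_i)\Big\|_\infty .$$

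Given the rows and the $\sigma_i$, the last vector is the centered average of the $p\ell$ independent vectors $\sigma_i\tau_{ia}\gamma_{ia}$. Symmetrize again and apply the maximal inequality to the $2m$ signed coordinates. Since $E[\tau^2]\le5/4$, the expected norm is at most $4\sqrt{\ln(2m)/(p\ell)}$.

Substituting $R=\varepsilon\sqrt K$ and $r=3\varepsilon\sqrt N$ gives $E[Z]\le22\varepsilon/\sqrt C+432\varepsilon/C$. This is at most $\varepsilon/12$ for large $C$, and Markov's inequality applies. □

**Lemma 5.** *Let $\mu=\varepsilon/(8r\sqrt s)$. If $Z\le\varepsilon/4$, then the minimizer of*

$$H(w)=\bar L(w)+\lambda\|w\|_2^2+\mu\|w\|_1$$

*is $\varepsilon$-optimal.*

*Proof.* The set $V=\{u:H(w^\circ+u)\le H(w^\circ)\}$ is convex and contains $0$. For $u\in U\cap V$,

$$F(w^\circ+u)-F(w^\circ)+\mu\big(\|w^\circ+u\|_1-\|w^\circ\|_1\big)\le\varepsilon/4.$$

The sparsity of $w^\circ$ gives $\|w^\circ+u\|_1-\|w^\circ\|_1\ge\|u\|_1-2r\sqrt s$. Therefore

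$$F(w^\circ+u)+\mu\|u\|_1\le F(w^\circ)+\varepsilon/2\le F(w^*)+\varepsilon.\tag{2}$$

It follows that $\|u\|_1\le8r\sqrt s$. By (1), also $\|u\|_2\le2\sqrt{\varepsilon/\lambda}<r$. So $V$ does not meet the boundary of $U$, and by convexity $V\subset U$. Thus (2) applies to the minimizer of $H$. □

**Theorem 6.** *Let $\lambda,\varepsilon\le1$, and suppose that some $s$-sparse vector is $\varepsilon/2$-optimal. Then a one-pass algorithm with $\tilde O(M)$ bits finds an $\varepsilon$-optimal vector with probability at least $2/3$. The bounds $\tilde O(mN)$ and $\tilde O((s+K)N)$ are attained in polynomial time. The bound $\tilde O(sK)$ is attained with reconstruction time $(2m/(\lambda\varepsilon))^{O(s)}$.*

*Proof.* Lemma 3 gives $\tilde O(sK)$. Lemmas 4 and 5 give $\tilde O((s+K)N)$, and minimizing $H$ is a convex quadratic program.

The bound $\tilde O(mN)$ is the known sampling bound [4]. It also follows from the argument above. Store the $p$ rows themselves, rounded towards zero so that each moves by at most $\varepsilon\sqrt\lambda/C$. Take $w^\circ=w^*$ and $\mu=0$, and let $U$ be the Euclidean ball of radius $r$. Then $E[Z]\le5\varepsilon/C+4r/\sqrt p$, and the proof of Lemma 5 goes through without the $L_1$-terms. □

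## 4 Lower Bound

We split the stream between two players. Alice runs the algorithm on her rows and passes its memory to Bob, who appends his rows and obtains the output.

Alice's rows superimpose $PQ$ small problems in $G$ variables, and Bob selects one by pinning three weights. The features of the other problems then average to zero on the rows that remain active. Consequently their optimal weights are exactly zero.

Let $G\ge1$ be an integer and let $P,Q\ge1$ be powers of two. We identify $[P]$ and $[Q]$ with binary vector spaces and write $\chi_v(u)=(-1)^{\langle u,v\rangle}$. Let $\lambda\ge0$, $\delta$ and $\rho$ satisfy

$$0<\delta\le\tfrac12,\quad\rho\ge4,\quad\lambda\rho^2\le\tfrac1{100},\quad\delta^2(P+Q)\le\tfrac{\rho^2}8,\quad1+P+Q+G\le m.\tag{3}$$

We name the first $1+P+Q+G$ entries of $w$ as

$$\rho t_0,\qquad(\rho t_v)_{v\in[P]},\qquad(\rho t'_j)_{j\in[Q]},\qquad\xi\in\mathbb R^G,$$

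where the index $0$ is kept distinct from the elements of $[P]$. We call $\xi$ the *payload*. All other features are zero in every row.

For each $(g,u,\sigma)\in[G]\times[P]\times\{\pm1\}$, Alice chooses signs $a_j=a_j(g,u,\sigma)$ for $j\in[Q]$, and a vector $\beta=\beta(g,u,\sigma)\in\mathbb R^G$ of norm at most $1/2$. For each

$$\omega=(g,u,\sigma,u',\sigma')\in[G]\times[P]\times\{\pm1\}\times[Q]\times\{\pm1\}$$

she puts $S_v=\sigma\chi_v(u)$ and $S'_j=\sigma'\chi_j(u')$, and defines two linear forms in $w$,

$$A_\omega=\delta\Big(2t_0-\sum_vS_vt_v-\sum_jS'_jt'_j\Big),\qquad D_\omega=\delta\sum_jS'_ja_jt'_j-\langle\beta,\xi\rangle .$$

She inserts the two rows whose inner products with $w$ are $t_0+A_\omega\pm D_\omega$. Their squared norms are at most $1/4+(4+4\delta^2(P+Q))/\rho^2\le1$. In total she inserts $n_A=8GPQ$ rows.

Bob holds a pair $(v,j)$. For each $t\in\{t_0,t_v,t'_j\}$ he inserts $6n_A$ rows with inner product $t$ and $3n_A$ rows with inner product $-t$. The stream has $n=28n_A$ rows.

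Let $w[\xi]$ be the vector with $t_0=t_v=t'_j=1$, payload $\xi$, and zeros elsewhere. Put $\theta=1/224$, $F_0=9/14+3\lambda\rho^2$, and

$$f(\xi)=\theta\,E_{g,u}\big|\delta a_j-\langle\beta,\xi\rangle\big|+\lambda\|\xi\|_2^2,$$

where $a_j$ and $\beta$ are evaluated at $\sigma=\chi_v(u)$. Expectations over indices are uniform.

**Lemma 7.** *Every $w$ with payload $\xi$ satisfies $F(w)\ge F_0+f(\xi)$. Moreover,*

$$F(w[\xi])\le F_0+f(\xi)+4\theta\,E_{g,u,\sigma}\big(|\langle\beta,\xi\rangle|-\delta\big)_+ .$$

*Proof.* We have $2h(t)+h(-t)\ge2+|t-1|$, with equality at $t=1$. So setting one of $t_0,t_v,t'_j$ to $1$ lowers Bob's contribution to $F$ by at least $\frac3{28}|t-1|$.

The same change raises Alice's contribution by at most $\frac2{28}|t-1|$, because $t$ has a coefficient of absolute value at most $2$ in her rows. It raises the regularizer by at most $2\lambda\rho^2|t-1|\le\frac1{50}|t-1|$. Since $\frac2{28}+\frac1{50}<\frac3{28}$, we may assume that $t_0=t_v=t'_j=1$. Then Bob's rows and the regularization of these three weights contribute exactly $F_0$.

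The two rows of $\omega$ now have total loss

$$(-A_\omega-D_\omega)_++(-A_\omega+D_\omega)_+\ \ge\ |D_\omega|-A_\omega .$$

Let $\mathcal E$ be the event $S_v=S'_j=1$, which has probability $1/4$. Dropping the rows outside $\mathcal E$, Alice contributes at least $\theta\,E[\,|D_\omega|-A_\omega\mid\mathcal E]$.

Given $\mathcal E$, the indices $g,u,u'$ are independent and uniform, and $\sigma=\chi_v(u)$. Furthermore $S_{\tilde v}=\chi_{v+\tilde v}(u)$ and $S'_{\tilde j}=\chi_{j+\tilde j}(u')$, which have mean zero for $\tilde v\ne v$ and $\tilde j\ne j$. Therefore

$$E[A_\omega\mid\mathcal E]=0,\qquad E[D_\omega\mid\mathcal E,g,u]=\delta a_j-\langle\beta,\xi\rangle .$$

Jensen's inequality proves the first claim.

Now let $w=w[\xi]$. On $\mathcal E$ we have $A_\omega=0$, and the pair has loss exactly $|\delta a_j-\langle\beta,\xi\rangle|$. Outside $\mathcal E$ we have $A_\omega\ge2\delta$ and $|D_\omega|\le\delta+|\langle\beta,\xi\rangle|$, so the pair has loss at most $(|\langle\beta,\xi\rangle|-\delta)_+$. The average loss of a pair enters $F$ with weight $1/56=4\theta$, which proves the second claim. □

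Alice will encode independent uniform signs $z=(z_{g,u,j})$, indexed by $[G]\times[P]\times[Q]$. Their Fourier transform is

$$\zeta_{g,v,j}=\frac1{\sqrt P}\sum_u\chi_v(u)\,z_{g,u,j}.$$

When $(v,j)$ is fixed we write $\zeta\in\mathbb R^G$ for the corresponding vector. If Bob's output has payload $\hat\xi$, we measure its error by

$$\mathrm{err}=\sum_{g:\ \hat\xi_g\zeta_g\le0}|\zeta_g| .$$

**Lemma 8.** *Suppose that there are non-negative functions $\Psi_{v,j}(z)$ with $E_z\Psi_{v,j}\le G/20$ such that, for every $z,v,j$, we have $\mathrm{err}\le\Psi_{v,j}(z)$ with probability at least $2/3$. Then Alice passes on at least $GPQ/200$ bits.*

*Proof.* Let $\psi_{g,v,j}\in\{\pm1\}$ be the sign of $\hat\xi_g$ on query $(v,j)$, with an arbitrary choice at zero. The sum $\sum_g\psi_{g,v,j}\zeta_g$ is at least $\|\zeta\|_1-2\,\mathrm{err}$, and it is also at least $-\|\zeta\|_1$. For fixed $z$, its expectation is thus at least $\|\zeta\|_1/3-2\Psi_{v,j}(z)$.

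Since $E\zeta_g^2=1$ and $E\zeta_g^4\le3$, Hölder's inequality gives $E|\zeta_g|\ge1/\sqrt3$. Summing over all queries,

$$E\sum_{g,v,j}\psi_{g,v,j}\,\zeta_{g,v,j}\ \ge\ GPQ\Big(\frac1{3\sqrt3}-\frac1{10}\Big)\ \ge\ \frac{GPQ}{12}.$$

Suppose that Alice passes on $b$ bits, and fix all random choices of the algorithm. Then the array $\psi$ takes at most $2^b$ values, each of norm $\sqrt{GPQ}$. The Fourier transform is orthogonal, so the maximal inequality bounds the left-hand side by $\sqrt{2b\,GPQ\ln2}$. The claim follows. □

We use two encodings. The first stores $z$ in the signs $a_j$.

**Lemma 9.** *Let $\kappa=40/\theta$ and $\delta=\kappa\varepsilon\sqrt P$. Assume (3) and $4\lambda G\delta^2\le\varepsilon$. Let $a_j=\sigma z_{g,u,j}$ and $\beta=e_g/2$, and let $\xi^\circ\in\{\pm2\delta\}^G$ have the signs of $\zeta$. Then every $\hat w$ with $F(\hat w)\le F(w[\xi^\circ])+\varepsilon$ has $\mathrm{err}\le G/20$. If $\lambda>0$, then $w^*$ is $(G+3)$-sparse.*

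*Proof.* Clipping $\xi$ to the cube $[-2\delta,2\delta]^G$ preserves its signs and does not increase $f$. On this cube Lemma 7 gives $F(w[\xi])=F_0+f(\xi)$. So for $\lambda>0$ the minimizer of $F$ has the form $w[\xi]$, which is $(G+3)$-sparse.

On the cube we also have

$$f(\xi)=\theta\delta-\frac{\theta\langle\zeta,\xi\rangle}{2G\sqrt P}+\lambda\|\xi\|_2^2 .$$

Let $\xi$ be the clipped payload of $\hat w$. Then $f(\xi)\le f(\xi^\circ)+\varepsilon$ by Lemma 7. Moreover $\langle\zeta,\xi\rangle\le2\delta(\|\zeta\|_1-\mathrm{err})$, whereas $\langle\zeta,\xi^\circ\rangle=2\delta\|\zeta\|_1$. Hence

$$\frac{\theta\delta\cdot\mathrm{err}}{G\sqrt P}\le\varepsilon+4\lambda G\delta^2\le2\varepsilon,$$

that is, $\mathrm{err}\le G/20$. □

The second encoding stores $z$ in the vectors $\beta$. It has $Q=1$, so we drop the index $j$ and write $z_u=(z_{g,u})_{g\in[G]}$.

**Lemma 10.** *Let $\lambda>0$, $Q=1$, $P\le\min\{G,\ \theta^2N/12800\}$ and $\delta=3/(\lambda P)$, and assume (3). Let $a=1$ and $\beta=\sigma z_u/(2\sqrt G)$. Then every $\varepsilon$-optimal vector has $\mathrm{err}\le\Psi_v(z)$, for a function with $E_z\Psi_v\le G/20$.*

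*Proof.* Omitting the absolute value in $f$ gives $f\ge f_0$, where

$$f_0(\xi)=\theta\delta-\frac{\theta\langle\zeta,\xi\rangle}{2\sqrt{GP}}+\lambda\|\xi\|_2^2=f_0(\xi^\circ)+\lambda\|\xi-\xi^\circ\|_2^2,\qquad\xi^\circ=\frac{\theta\zeta}{4\lambda\sqrt{GP}}.$$

Put $\nu_u=\langle z_u,\xi^\circ\rangle/(2\sqrt G)$. By Lemma 7 and the identity $|\delta-t|=\delta-t+2(t-\delta)_+$,

$$F(w[\xi^\circ])\le F_0+f_0(\xi^\circ)+Y,\qquad Y=6\theta\,E_u(|\nu_u|-\delta)_+\le\frac{3\theta}{2\delta}E_u\nu_u^2 .$$

Thus an $\varepsilon$-optimal vector has $\lambda\|\hat\xi-\xi^\circ\|_2^2\le\varepsilon+Y$. Each $g$ counted in $\mathrm{err}$ satisfies $|\hat\xi_g-\xi^\circ_g|\ge|\xi^\circ_g|$. By Cauchy–Schwarz,

$$\mathrm{err}\le\Psi_v(z):=\frac{4G}\theta\sqrt{\lambda P(\varepsilon+Y)}.$$

It remains to bound $E_zY$. We have $\nu_u=\frac{\theta}{8\lambda G\sqrt P}\sum_gz_{g,u}\zeta_g$. The terms of this sum are independent, with mean $\chi_v(u)/\sqrt P$ and second moment $1$. The sum therefore has second moment at most $G^2/P+G\le2G^2/P$.

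Consequently $E_z\nu_u^2\le\theta^2/(32\lambda^2P^2)$ and $\lambda P\,E_zY\le\theta^3/64\le\theta^2/12800$. Also $\lambda P\varepsilon=P/N\le\theta^2/12800$. Jensen's inequality now gives $E_z\Psi_v\le G/20$. □

**Theorem 11.** *There is a constant $c_0>0$ with the following property. Let $0<\lambda,\varepsilon\le c_0$, $m\ge N$ and $4\le s\le m$. Every one-pass algorithm that finds an $\varepsilon$-optimal vector with probability at least $2/3$ whenever $w^*$ is $s$-sparse needs $\Omega(M)$ bits. This holds already for streams of $O(M)$ rows.*

*Proof.* Let $\rho=1/(10\sqrt\lambda)$, $c=1/(1600\kappa^2)$ and $c_0=c/28800$. Then $\rho\ge4$ and $\lambda\rho^2=1/100$.

*Case $s\le K$.* Put $q=\min\{m,K\}$, so that $q\ge N$. Let $Q$ and $P$ be the largest powers of two not exceeding $cq$ and $K/q$, respectively. Then $P\le1/\varepsilon=\lambda N\le cq$. Let

$$G=\min\{s-3,\ \lfloor cN/P\rfloor\}.$$

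We have $G\ge1$ because $N/P\ge1/\lambda$. For $\delta=\kappa\varepsilon\sqrt P$,

$$\delta^2\le\kappa^2\varepsilon\le\frac14,\qquad\delta^2(P+Q)\le\frac{2c\kappa^2}\lambda=\frac{\rho^2}8,\qquad4\lambda G\delta^2\le4c\kappa^2\varepsilon\le\varepsilon .$$

Also $1+P+Q+G\le1+3cm\le m$. So Lemma 9 applies, and $w^*$ is $s$-sparse. Since $PQ=\Theta(K)$, Lemma 8 gives a lower bound of order

$$GPQ=\Theta(\min\{sK,\ qN\})=\Theta(\min\{sK,\ mN,\ KN\})=\Theta(M).$$

*Case $s>K$.* Here $M=\Theta(sN)$. Take $Q=1$ and $G=\lfloor s/2\rfloor$, and let $P$ be the largest power of two not exceeding $cN$. Then $P\le\min\{G,\theta^2N/12800\}$. For $\delta=3/(\lambda P)$,

$$\delta\le\frac{6\varepsilon}c\le\frac12,\qquad\delta^2(P+1)\le\frac{6\delta}\lambda\le\frac{36\varepsilon}{c\lambda}\le\frac{\rho^2}8 .$$

The instance uses only $2+P+G\le s$ features, so $w^*$ is $s$-sparse. Lemmas 10 and 8 give a lower bound of order $GP=\Theta(M)$.

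In both cases the stream has $224\,GPQ=O(M)$ rows. □

The theorem also covers machines with an offset, regularized or not, such as those in [4]. Present each row $x$ both as the observation $(x,+1)$ and as $(-x,-1)$. The objective is then even and convex in the offset, so setting the offset to zero does not increase it.

## 5 Feature Selection

A common way to select features is to solve

$$\min_{\|w\|_1\le B}L(w).$$

The authors of [8] point out that their analysis does not extend to the $L_1$-norm. The multilevel sketch does not depend on the regularizer, so all we need is a small set of candidate solutions. We obtain one by applying Maurey's sampling argument [15] to the fractional parts of the weights.

**Lemma 12.** *Let $d$ be a positive integer and $\eta=B/d$. For every $w$ with $\|w\|_1\le B$ there is $w'\in\eta\mathbb Z^m$ with $\|w'\|_1\le B$ and $L(w')\le L(w)+\eta$.*

*Proof.* Round $w$ towards zero to $w''\in\eta\mathbb Z^m$, and let $\phi=w-w''$. The integer $d'=d-\|w''\|_1/\eta$ is at least $\|\phi\|_1/\eta$. If $d'=0$, take $w'=w$.

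Otherwise obtain $w'$ by adding $d'$ independent random vectors to $w''$. Each of them equals $\eta\,\mathrm{sign}(\phi_j)e_j$ with probability $|\phi_j|/(\eta d')$, and is zero with the remaining probability. Then $\|w'\|_1\le B$ and $E[w']=w$. For every row $x$,

$$E\langle x,w'-w\rangle^2\le\eta\sum_j|\phi_j|\,\langle x,e_j\rangle^2\le\eta^2 .$$

Hence $E\,L(w')\le L(w)+\eta$, and some outcome satisfies the claim. □

**Theorem 13.** *Let $B\ge16$, $0<\varepsilon\le c_0$ and $m\ge(B/\varepsilon)^2$. Consider finding, in one pass and with probability at least $2/3$, a vector in the $L_1$-ball of radius $B$ whose loss is within $\varepsilon$ of the minimum over this ball. For this task $\tilde O((B/\varepsilon)^3)$ bits suffice, with reconstruction by exhaustive search, and $\Omega((B/\varepsilon)^3)$ bits are necessary.*

*Proof.* For the upper bound let $d=\lceil3B/\varepsilon\rceil$ and $\eta=B/d\le\varepsilon/3$. The ball contains at most $(2m+1)^d$ points of $\eta\mathbb Z^m$. Apply Lemma 2 with radius $B$, accuracy $\eta$ and $T=O(d\log m)$. With probability at least $2/3$ it estimates $L$ within $\eta$ at all of these points. By Lemma 12, the point with the least estimate has loss within $3\eta\le\varepsilon$ of the minimum. The memory is $\tilde O(d(B/\eta)^2)=\tilde O((B/\varepsilon)^3)$.

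For the lower bound use Lemma 9 with

$$\lambda=0,\qquad\rho=B/4,\qquad P=1,\qquad\delta=\kappa\varepsilon,\qquad G=\lfloor B/(8\delta)\rfloor,$$

and let $Q$ be the largest power of two not exceeding $\rho^2/(16\delta^2)$. Then (3) holds. The comparison vector is feasible, because $\|w[\xi^\circ]\|_1=3\rho+2\delta G\le B$. So every correct output has $\mathrm{err}\le G/20$, and Lemma 8 gives the bound $\Omega(GQ)=\Omega((B/\varepsilon)^3)$. □

## 6 Conclusions

For small $\lambda$ and $\varepsilon$, $m\ge1/(\lambda\varepsilon)$ and $4\le s\le m$, we have determined the one-pass memory of a support vector machine with an $s$-sparse optimum, up to polylogarithmic factors. A sparse solution does allow compression without any rank or sparsity assumption on the data. The storage of $m$ features per sampled row can be replaced by $\min\{m,\ s/\varepsilon,\ s+1/(\lambda\varepsilon^2)\}$ bits per row on average, up to logarithms, and no algorithm can do better.

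Our bounds concern memory, not running time. We do not know whether $\tilde O(s/(\lambda\varepsilon^2))$ bits can be attained with reconstruction time polynomial in $s$. We have also not determined the memory for $s\le3$, for $m<1/(\lambda\varepsilon)$, or for streams much shorter than $M$.
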